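# Conformal Prediction Given the Selection History: Sharp Fixed-Time Limits on the Effective Calibration Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong selection-conditional coverage requires a prediction set issued at time $t$ to be valid given every selection decision made so far. The PEMI method of Zheng and Jin (2026) provides this guarantee for arbitrary selection rules under exchangeability. Its theory leaves open how much calibration information survives the conditioning.

We answer this question at a fixed time. Let $N$ be the effective calibration size of PEMI with the full permutation group. A decision made $u$ steps earlier costs at most $1/u$ times its entropy in $\mathbb E\ln N$, and we construct covariate-dependent rules that attain the total cost to first order. For binary decisions without offline data, the possible limit laws of $\ln N/\ln t$ are exactly the laws on $[0,1]$ with mean at least $1-\ln 2$. In the same setting, consider covariate-dependent rules that select time $t$ with probability $q$. The minimax probability that the issued set has infinite length tends to $\min\{1,(\ln 2)/q\}$, as $t\to\infty$ and then the miscoverage level tends to zero. The lower bound applies to every procedure valid under all i.i.d. laws, and randomized full-group PEMI attains it. With three-valued decisions the limit is $1$. In contrast, decision-driven rules on i.i.d. data keep $N$ of the order of the sample size.

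## 1 Introduction

Conformal prediction equips any predictive model with finite-sample coverage under exchangeability (Vovk et al., 2005). When sets are issued only for units picked by a data-driven process, as in a screening campaign, the guarantee has to account for the picking. In an online campaign each pick follows a record of earlier decisions, and one may ask for coverage given that whole record.

Formally, let $n\ge t\ge2$, and let $Z_i=(X_i,Y_i)\in[0,1]\times\mathbb R$ be indexed by $\mathcal I=\{t-n+1,\dots,t\}$. Points with $i\le0$ are offline data, and $Y_t$ is unobserved. A *rule* consists of fixed measurable maps producing decisions
$$S_i=\mathcal S_i\big((Z_l)_{l<i},X_i\big)\in\{0,\dots,K-1\},\qquad i=1,\dots,t .$$
A set is issued when $S_i=1$. The usual case is $K=2$, while $K=3$ allows a further action such as deferral. The rule is *covariate-dependent* if it ignores the labels.

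Write $\mathbf S=(S_1,\dots,S_t)$ for the history. A set $\hat{\mathcal C}$ has *strong selection-conditional coverage* (strong SCC) at level $\alpha\in(0,1)$ if
$$\mathbb P(Y_t\in\hat{\mathcal C}\mid\mathbf S=s)\ge1-\alpha\quad\text{whenever } s_t=1\text{ and }\mathbb P(\mathbf S=s)>0.\tag{1}$$

**Assumption 1.** The data $(Z_i)_{i\in\mathcal I}$ are exchangeable.

Sale and Ramdas (2025) obtained (1) for decision-driven rules, where $S_i$ depends only on $X_i$ and earlier decisions. Zheng and Jin (2026) removed this restriction. Their method, PEMI, calibrates over permutations of the data that reproduce the history. Both papers use (1) as the route to false coverage rate control.

A valid set may still be infinite. Zheng and Jin encounter such sets under rare selection and ask whether the difficulty is fundamental. We study this question for (1), where the conditioning event can be rare even when selection is common.

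### 1.1 Our approach: the history as a message about the test point

Conformal prediction works because the unordered data do not reveal which point came last. We treat the history as a message to an observer who holds the unordered data. If the observer can identify the test point, nothing is left to calibrate against.

Identification takes only $\ln n$ nats, and the history can carry $t\ln K$. However, a decision made $u$ steps before the end cannot distinguish among the $u$ points still to come. At most a fraction $1/u$ of its information therefore concerns the last one. The total is about $\ln K\cdot\ln t$, and we show that a rule can deliver almost all of it. When $n=t$, the outcome thus turns on whether $\ln K$ exceeds $1$.

### 1.2 Preview of results

Section 2 contains the general results.

1. For every rule, the expected loss in log calibration size is bounded by a harmonic sum of decision entropies (Theorem 2).
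2. Covariate-dependent rules can distribute this loss over test points in any prescribed way, while making independent decisions (Theorem 3). This characterizes all limit laws of the calibration exponent when $\ln t/\ln n$ has a positive limit (Theorem 4).
3. For covariate-dependent rules and i.i.d. data, we find the minimax probability of an infinite set as $t\to\infty$, followed by either $\alpha\to0$ or $\mathbb P(S_t=1)\to0$ (Theorem 5).

Section 3 specializes to binary decisions, offline data and decision-driven rules.

### 1.3 Related work

Selection-conditional coverage was developed offline by Jin and Ren (2024), and online by Bao et al. (2024), Sale and Ramdas (2025) and Zheng and Jin (2026). The last two papers are the closest to this one. They prove validity and measure the frequency of infinite sets experimentally. Recent lower bounds for online conformal prediction concern training-conditional regret or long-run coverage constraints (Liang et al., 2026; Gui et al., 2026; Liu, 2026). We know of no earlier sharp fixed-time bound for (1).

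Our weights are an instance of the partial-information view of Barber and Tibshirani (2025). Proposition 1 adapts standard universality and impossibility arguments (Vovk, 2012; Lei and Wasserman, 2014; Tibshirani et al., 2026). Bian and Barber (2023) used modular sums of the data to build counterexamples to training-conditional coverage.

The harmonic bound iterates an entropy contraction inequality found in Cryan et al. (2021). The construction combines random binning (Slepian and Wolf, 1973), hash filters (Bloom, 1970), and recovery of a small set by subtracting summaries, as in Eppstein and Goodrich (2007). Our contribution there is to schedule these tools across time scales with no first-order loss.

Gilmer et al. (2015) study a different game of identifying the last element of a permutation. Their receiver sees which symbol belongs to which item but does not see the times, and binary symbols can reduce the remaining entropy to $O(\log\log n)$. Our observer sees the times but not the assignment. With binary symbols, at least $(1-\ln2)\ln n-O(1)$ nats then remain.

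## 2 General theory

### 2.1 Warm-up: infinite sets and the effective calibration size

Impute $Y_t=y$. Let $\hat R(y)$ be the set of all permutations of $\mathcal I$ under which the data produce the observed history. It contains the identity $\pi_0$. Let $V^y(\pi)$ be the absolute residual, under a fixed predictor, of the point that $\pi$ places last. With an independent $U\sim\mathrm{Unif}[0,1]$, *randomized full PEMI* returns $\{y:p(y)>\alpha\}$, where
$$p(y)=\frac{\#\{\pi\in\hat R(y):V^y(\pi)>V^y(\pi_0)\}+U\,\#\{\pi\in\hat R(y):V^y(\pi)=V^y(\pi_0)\}}{|\hat R(y)|}.$$
We define the *effective calibration size* as
$$N=\frac{|\hat R(Y_t)|}{\#\{\pi\in\hat R(Y_t):\pi(t)=t\}}\ \ge 1 .$$
Thus $1/N$ is the weight of the test point in its own p-value. Constant decisions give $N=n$.

A *procedure* is any jointly measurable, possibly randomized map from $((Z_i)_{i<t},X_t)$ to subsets of $\mathbb R$. We call it *valid* for a rule if it satisfies (1) under every i.i.d. law. This is weaker than requiring (1) under every exchangeable law. We write $\mathrm{Leb}$ for length.

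**Proposition 1.** *Under Assumption 1, consider a covariate-dependent rule with $\mathbb P(S_t=1)>0$.*

*(a) Randomized full PEMI satisfies (1), and*
$$\mathbb P\big(\mathrm{Leb}(\hat{\mathcal C})=\infty\mid S_t=1\big)=\mathbb E\big[(1-\alpha N)_+\mid S_t=1\big].\tag2$$

*(b) Suppose the rule sets $S_t=1$ only when the $n$ covariates are distinct. Then every valid procedure satisfies (2) with "$\ge$" in place of "$=$".*

The proof is in Appendix B.1. For atomless i.i.d. covariates, the condition in (b) can be imposed by changing the rule on a null set. It remains to find how small $N$ can be.

### 2.2 A harmonic bound for arbitrary rules

Entropies are in nats, and $\ln_+=\max(\ln,0)$.

**Theorem 2.** *Under Assumption 1, consider any rule, and let $h_i=H(S_i\mid S_1,\dots,S_{i-1})$. Then*
$$\mathbb E\ln_+\frac nN\le h_t+\sum_{u=1}^{t-1}\frac{h_{t-u}}u+\frac1e,\qquad \mathbb E\ln_+\frac Nn\le\frac1e .$$
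*In particular, if $h_i\le h\le\ln K$ for all $i<t$, then*
$$\mathbb E\ln_+(n/N)\le h\ln t+2\ln K+1.\tag3$$

We prove this in Appendix B.2 by tracking what the history reveals about the unordered set of the last $u$ points. For binary rules it gives $\mathbb E\ln N\ge(1-\ln2)\ln t-O(1)$, although the fraction of permutations in $\hat R(Y_t)$ may be exponentially small.

### 2.3 Checksum rules: general construction

The next theorem shows that the harmonic budget can be spent in full. The function $\xi$ specifies how much is spent on each kind of test point. Put
$$\tau=\frac t{\ln t},\qquad\Gamma(\gamma)=\sum_{v=1}^{n-1}\min(v,\tau)^{-\gamma}.$$

**Theorem 3.** *Let the data be i.i.d. with $X_i\sim\mathrm{Unif}[0,1]$ and any law of $Y_i$ given $X_i$. Fix a law $\mu$ on $\{0,\dots,K-1\}$ with entropy $h>0$, and numbers $h_0\in(0,h)$, $\bar\xi>0$ and $\varepsilon\in(0,1)$. There are $C,t_0$, depending only on $(\mu,h_0,\bar\xi,\varepsilon)$, with the following property.*

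*Let $n\ge t\ge t_0$, let $q\in(0,1]$, and let $\xi:[0,1]\to[0,\bar\xi]$ be measurable with $\int\xi\le h_0$. Then there are a uniformly distributed statistic $\theta_t=\theta(X_t)$ and a covariate-dependent rule, setting $S_t=1$ only on distinct covariates, such that:*

*(a) $S_1,\dots,S_t$ are independent, $S_i\sim\mu$ for $i<t$, and $S_t=\mathbf 1\{\theta_t\le q\}$ almost surely;*

*(b) for every $\gamma>0$, $\ \mathbb P\big(\xi(\theta_t)\ge\gamma,\ N>C\,\Gamma(\gamma)\big)\le\varepsilon$;*

*(c) if $\xi=\gamma\mathbf 1_{[0,q]}$ with $\gamma>0$, then $\mathbb E[1/N\mid S_t=1]\ge1-\varepsilon-Cq\,\Gamma(\gamma)$.*

The rule is specified in Appendix A and analyzed in Appendix B.3. Here is the intuition.

The rule works in rounds. When $u$ steps remain, it hashes a designated subset of the points seen so far into buckets. Its next decisions spell out a checksum of the bucket counts. The observer knows the counts for the entire sample, and so can recover the sparse counts of the designated points among the last $u$. If at most a fraction $1/d$ of the buckets contain such a point, an older designated point remains a candidate with probability at most $1/d$. A checksum of the past thus acts as a filter for the future. It costs about $\ln d$ nats per designated point among the last $u$.

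The rounds are spaced geometrically with a ratio $\rho$ close to $1$, so a round has about $u\ln\rho$ decisions. Each point is designated in a fraction of about $\xi\ln\rho/\ln d$ of the rounds. A round then needs about $u\ln\rho\int\xi$ nats, which it can carry if $\int\xi<h$. A point that arrived $v$ steps before the test point passes all filters with probability $O(\min(v,\tau)^{-\xi})$. Summing over $v$ gives $\Gamma$.

### 2.4 Theoretical limits

Let $t\to\infty$, with $K$ fixed and $n=n(t)\ge t$ satisfying
$$\ln t/\ln n\to\beta.\tag4$$
Without offline data, $\beta=1$. Define the lost exponent $\Lambda_t$ by $N=n^{1-\Lambda_t}$. The harmonic bound turns out to be the only constraint on its limit law beyond its range.

**Theorem 4.** *Assume (4) with $\beta>0$. A probability law $\nu$ on $\mathbb R$ is the weak limit of $\Lambda_t$, for some sequence of $K$-valued rules and exchangeable data laws, if and only if*
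$$\nu([0,1])=1\qquad\text{and}\qquad\int x\,\nu(dx)\le\beta\ln K .$$
*Every such $\nu$ is attained by covariate-dependent rules on i.i.d. uniform covariates.*

We now turn to arbitrary procedures. Fix $\mu$ with entropy $h>0$. For $q\in(0,1]$, define
$$\mathcal V_t(\alpha,q)=\sup_{(\mathcal S,P)}\ \inf_{\hat{\mathcal C}\text{ valid for }\mathcal S}\ \mathbb P_P\big(\mathrm{Leb}(\hat{\mathcal C})=\infty\mid S_t=1\big).$$
The supremum is over covariate-dependent rules $\mathcal S$ and i.i.d. laws $P$ under which $S_i\sim\mu$ for $i<t$ and $\mathbb P(S_t=1)=q$. The procedure may be tailored to both $\mathcal S$ and $P$.

**Theorem 5.** *Assume (4).*

*(a) For every $\beta\in[0,1]$, $\alpha$ and $q$,*
$$\limsup_{t\to\infty}\mathcal V_t(\alpha,q)\le(1-\alpha)\min\{1,\beta h/q\}.$$
*Randomized full PEMI achieves this bound. It does so uniformly over covariate-dependent rules and exchangeable laws with $\mathbb P(S_t=1)=q$ and $h_i\le h$ for $i<t$.*

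*(b) If $\beta>0$, then for every $q$,*
$$\lim_{\alpha\downarrow0}\liminf_{t\to\infty}\mathcal V_t(\alpha,q)=\min\{1,\beta h/q\}.$$

*(c) If $\beta>0$, then for every $\alpha$,*
$$\lim_{q\downarrow0}\liminf_{t\to\infty}\mathcal V_t(\alpha,q)=1-\alpha .$$

The proofs are in Appendices B.4 and B.5. The value $1-\alpha$ in (c) is that of the trivial procedure, which returns $\mathbb R$ with probability $1-\alpha$ and $\varnothing$ otherwise. At a sufficiently small constant selection probability, no valid procedure does appreciably better for our rule. This holds even though about $qn$ labeled points satisfy the final selection criterion, and even if all labels are zero under $P$.

**Remark 6.** The obstruction comes from conditioning on the history. If the reference set preserves only the event $S_t=1$, then $\mathbb P(S_t=1,N<1/\alpha)\le1/(\alpha n)$; see Appendix B.1.

## 3 Instantiations

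### 3.1 Binary and multi-valued decisions

Suppose $n=t$ and $K=2$. By Theorem 4, some rules have
$$N=t^{\,1-\ln2+o_P(1)},\qquad 1-\ln 2\approx0.307,$$
and no smaller constant exponent is possible. Others have $N=t^{o(1)}$ with probability tending to $\ln2$, and no larger probability is possible.

The table lists the limit in Theorem 5(b) for $n=t$. In the first three rows $\mu$ is uniform, and part (a) shows that this is the worst case over all covariate-dependent rules with the stated $K$ and $q$.

| Decisions | Limiting minimax probability of an infinite set |
|---|---|
| Binary, time $t$ always selected | $\ln2\approx0.693$ |
| Binary, time $t$ selected with probability $q$ | $\min\{1,(\ln2)/q\}$ |
| Three or more values, any $q$ | $1$ |
| Bernoulli$(q)$ at every step, $0<q<1$ | $\min\{1,h(q)/q\}$ |

Here $h(q)=-q\ln q-(1-q)\ln(1-q)$, and the last entry equals $1$ exactly when $q\le q^*\approx0.648$. The hard rule in that row makes exactly i.i.d. Bernoulli$(q)$ decisions. The law of its history is therefore the same as for the fixed threshold rule $\mathbf 1\{X_i\le q\}$.

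### 3.2 Offline data and shorter windows

Our rules may read the offline data, as in Zheng and Jin (2026, Section 2.4). If $n=t^{c+o(1)}$ with $c\ge1$, the binary limit in Theorem 5(b) is $\min\{1,\ln2/(cq)\}$. It is positive for every polynomial amount of offline data. If $n$ grows faster than every polynomial in $t$, part (a) gives $\mathcal V_t(\alpha,q)\to0$ for all fixed $\alpha$ and $q$.

The same model describes a stream of $n$ steps in which one conditions only on the last $t$ decisions. For covariate-dependent rules and fixed $\alpha$ and $q$, a window of length $n^{o(1)}$ makes infinite sets vanish asymptotically. A window of length $n^\beta$ with $\beta>0$ does not do so in the worst case, once $\alpha$ or $q$ is small enough.

### 3.3 Decision-driven selection rules

The polynomial losses above require the generality that PEMI added to earlier methods.

**Proposition 7.** *For every $\varepsilon>0$ there is $c=c(\varepsilon,K)>0$ with the following property. If the data are i.i.d. and $S_i=\varphi_i(S_1,\dots,S_{i-1},X_i)$ for fixed maps $\varphi_i$, then $\mathbb P(N<cn)\le\varepsilon$ for all $n\ge t\ge2$.*

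The proof, in Appendix B.6, counts swaps that preserve the history. By (2), randomized full PEMI is asymptotically finite for these rules at any fixed $\alpha$ and $q$.

## 4 Discussion

At a fixed time, the worst-case cost of conditioning on the selection history is the harmonic sum of the decision entropies. In the limits of Theorem 5, full PEMI has the smallest possible worst-case probability of an infinite set, and that probability does not vanish.

The results have several limitations. We have not determined the limit of $\mathcal V_t(\alpha,q)$ with both $\alpha$ and $q$ fixed. The hard rules are artificial and are designed for one target time, so they show that efficiency needs assumptions on the rule without saying that common rules are bad. The lower bounds use (1) for every history and every law, including discrete laws under which the history is very unlikely. They do not exclude guarantees that hold for most histories. Finally, the lower bounds cover Monte Carlo PEMI, but the positive results use all permutations and carry no computational guarantee.

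## A Deferred details: the rule of Theorem 3

**Constants.** Set
$$\xi_0=(h-h_0)/2,\qquad\bar m=1+h_0/\xi_0,\qquad m_{\max}=\lceil\bar\xi/\xi_0\rceil .$$
Since $\bar m\xi_0<h$, we can fix an integer $d\ge2$ with $\bar m\xi_0\ln(e(d+1))<h\ln d$.

For an integer $k$, let $\rho=d^{1/(k\xi_0)}$. As $k\to\infty$, we have $k(1-1/\rho)\to(\ln d)/\xi_0$. We can therefore fix $k\ge\max(m_{\max},\bar m)$, and then $a>\bar m/k$ and $h'<h$, such that
$$a\ln(e(d+1))<h'(1-1/\rho).\tag5$$
Put
$$u_j=\lceil\rho^j\rceil,\qquad\lambda_j=u_j-u_{j-1},\qquad r_j=\lceil au_j\rceil .$$
The rounds are indexed by $j_0\le j\le j_1:=\lfloor\log_\rho\tau\rfloor$. The constant $j_0\ge1$ is chosen in Appendix B.3, large enough that $\lambda_j\ge1$ for $j\ge j_0$. We take $t_0$ large enough that $j_1\ge j_0$ and $u_{j_1}\le t-1$.

**Marks.** Splitting the binary digits of a uniform variable yields countably many independent uniform variables. Hence there are measurable functions of $x$ that are mutually independent under $\mathrm{Unif}[0,1]$, with these laws:

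- a type $\theta(x)$ and a priority $\kappa(x)$, both uniform on $[0,1]$;
- an offset $o(x)$, uniform on $\{0,\dots,k-1\}$;
- a default decision $\psi(x)\sim\mu$;
- for each round $j$, a bucket $b_j(x)$, uniform on $\{1,\dots,dr_j\}$;
- for each round $j$ and each $g\in\mathbb Z_{\ge0}^{dr_j}$, a word $T_j^x(g)\sim\mu^{\otimes\lambda_j}$.

We call the collection of words $T^x$ the *table* of $x$.

Let $m(x)=\lceil\xi(\theta(x))/\xi_0\rceil$, so that $m(x)\le m_{\max}$ and $\mathbb E\,m(X)\le\bar m$. Call $x$ *active* in round $j$ if $(j+o(x))\bmod k<m(x)$. A point is active in exactly $m(x)$ of any $k$ consecutive rounds. It is active in a given round with probability at most $\bar m/k$.

**Decisions.** The *age* of $Z_i$ is $t-i$. Among the points active in round $j$, let $g_j$ be the vector of bucket counts of those with age at least $u_j$. Let $f_j$ be the corresponding vector for those with age less than $u_j$. Let $T$ be the table of the point with the smallest priority among those of age at least $u_{j_1}$, with ties broken by index.

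- The $\lambda_j$ decisions at times $t-u_j,\dots,t-u_{j-1}-1$ are the letters of $T_j(g_j)$.
- At every other time $i<t$, set $S_i=\psi(X_i)$.
- Set $S_t=1$ if $\theta(X_t)\le q$ and all $n$ covariates are distinct, and $S_t=0$ otherwise.

Both $T$ and $g_j$ depend only on covariates observed by time $t-u_j$. This is therefore a deterministic, covariate-dependent online rule.

## B Technical proofs

We use the following representation throughout. Draw a uniform bijection $\sigma:\mathcal I\to[n]$ independently of the data, and define the shuffled sample $\mathcal D=(D_1,\dots,D_n)$ by $D_{\sigma(i)}=Z_i$. By exchangeability, $\sigma$ is independent of $\mathcal D$. Given $(\mathcal D,\mathbf S)$, it is therefore uniform on the set $\Sigma$ of orderings of $\mathcal D$ with history $\mathbf S$. Put
$$J=\sigma(t),\qquad\Sigma_l=\{\sigma'\in\Sigma:\sigma'(t)=l\},\qquad w_l=\frac{|\Sigma_l|}{|\Sigma|}=\mathbb P(J=l\mid\mathcal D,\mathbf S).$$
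The map $\pi\mapsto\sigma\circ\pi$ is a bijection from $\hat R(Y_t)$ to $\Sigma$. It sends the permutations fixing $t$ onto $\Sigma_J$. Hence
$$N=1/w_J.\tag6$$

### B.1 Proof of Proposition 1 and Remark 6

**Part (a).** Given $(\mathcal D,\mathbf S)$, the value $p(Y_t)$ is the randomized upper-tail probability of the residual of $D_J$ under its conditional law. It is thus uniform, which gives (1).

For a covariate-dependent rule, $\hat R(y)$ does not depend on $y$. When $|y|$ is large, the test residual exceeds all the others, so $p(y)=U/N$. The set is therefore bounded if $U\le\alpha N$, and contains two half-lines otherwise. This gives (2).

**Part (b).** Fix values $\mathcal D=z$, $\mathbf S=s$ and $J=l$ with $s_t=1$ and $w_l>0$. The covariates of $z$ are distinct. Fix $y\in\mathbb R$, let $z'$ be $z$ with its $l$-th label replaced by $y$, and let $P'$ be the uniform law on the $n$ points of $z'$.

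Under i.i.d. sampling from $P'$, the event $\mathbf S=s$ forces the sample to be an ordering of $z'$. Every ordering has probability $n^{-n}$, and the history ignores labels. So this event has positive probability, and given it the ordering is uniform on $\Sigma$.

For orderings in $\Sigma_l$, the test label is $y$, and the procedure receives the same input from $z'$ as from $z$. Validity under $P'$ thus implies
$$w_l\,\mathbb P(y\notin\hat{\mathcal C}\mid\mathcal D=z,\mathbf S=s,J=l)\le\alpha .$$
Average this inequality over $y\in[-R,R]$. On the event $\mathrm{Leb}(\hat{\mathcal C})<\infty$, the excluded fraction of $[-R,R]$ tends to $1$ as $R\to\infty$. Fatou's lemma and (6) give
$$\mathbb P(\mathrm{Leb}(\hat{\mathcal C})<\infty\mid\mathcal D,\mathbf S,J)\le\min(1,\alpha N)\quad\text{on }\{S_t=1\}.$$
Taking expectations proves (b).

**Remark 6.** The weights are now $\mathbb P(J=l\mid\mathcal D,S_t=1)$, which depend only on $\mathcal D$. At most $1/\alpha$ of them exceed $\alpha$. Given $\mathcal D$, each index equals $J$ with probability $1/n$. ∎

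### B.2 Proof of Theorem 2

We use the following result of Cryan et al. (2021). It is Lemma 11 of the arXiv version, applied to the uniform matroid.

**Lemma 8.** *Let $1\le u<n$, and let $\mathcal U_u$ be the uniform law on $u$-subsets of $[n]$. For a law $\nu$ on $(u+1)$-subsets, let $\nu^\downarrow$ be the law obtained by deleting a uniformly chosen element. Then*
$$\mathrm{KL}(\nu^\downarrow\,\|\,\mathcal U_u)\le\frac u{u+1}\,\mathrm{KL}(\nu\,\|\,\mathcal U_{u+1}).$$

For $1\le u\le t$, define
$$W_u=\{\sigma(t-u+1),\dots,\sigma(t)\},\qquad \iota_u=\frac1u\,I(W_u;\mathbf S_{\le t-u}\mid\mathcal D).$$
Given $\mathcal D$, the set $W_u$ has law $\mathcal U_u$. Also $\iota_t=0$, since $\mathbf S_{\le0}$ is empty.

Let $u<t$. Given $\mathcal D$, the prefix $\mathbf S_{\le t-u-1}$ is a function of $(\sigma(i))_{i\le t-u-1}$. Given also this prefix and $W_{u+1}$, the order of the last $u+1$ points is therefore uniform. So $W_u$ arises from $W_{u+1}$ by a uniform deletion. Applying Lemma 8 given $(\mathcal D,\mathbf S_{\le t-u-1})$ and averaging yields
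$$I(W_u;\mathbf S_{\le t-u-1}\mid\mathcal D)\le u\,\iota_{u+1}.$$
By the chain rule, appending $S_{t-u}$ adds at most $H(S_{t-u}\mid\mathbf S_{\le t-u-1},\mathcal D)\le h_{t-u}$. Hence $\iota_u\le\iota_{u+1}+h_{t-u}/u$.

Sum over $u$, note that $W_1=\{J\}$, and append $S_t$. By (6),
$$\mathbb E\ln\frac nN=I(J;\mathbf S\mid\mathcal D)\le h_t+\sum_{u=1}^{t-1}\frac{h_{t-u}}u .$$
Since $x\ln_+(1/x)\le1/e$,
$$\mathbb E\ln_+\frac Nn=\mathbb E\,\frac1n\sum_{l=1}^n nw_l\ln_+\frac1{nw_l}\le\frac1e .$$
Adding the last two displays bounds $\mathbb E\ln_+(n/N)$ as claimed. Inequality (3) follows from $\sum_{u<t}1/u\le1+\ln t$ and $h_t\le\ln K$. ∎

### B.3 Proof of Theorem 3

Put $\varepsilon_1=\varepsilon/3$, and write $|f|$ for the sum of the entries of a count vector $f$.

**Step 1: the law of the history.** Let $\mathcal F$ be generated by all marks of all points, except the tables. The point supplying $T$ is chosen using $\mathcal F$ alone. So $T$ is independent of $\mathcal F$ and has the law of a single table. Each $g_j$ is $\mathcal F$-measurable. Given $\mathcal F$, the words $T_j(g_j)$ are thus independent with laws $\mu^{\otimes\lambda_j}$. The other decisions are almost surely equal to $\mathcal F$-measurable functions of different points, with the required laws. This proves (a).

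**Step 2: decoding.** From $\mathcal D$ one can read the total counts $g_j+f_j$, and the table $T'$ of the point with the smallest priority overall. In round $j$, call a vector $f\in\mathbb Z_{\ge0}^{dr_j}$ a *solution* if
$$|f|\le r_j,\qquad f\le g_j+f_j,\qquad T'_j(g_j+f_j-f)=\text{the observed word of round }j .$$
The solutions are determined by $(\mathcal D,\mathbf S)$. Let $G$ be the event that:

1. the point with the smallest priority has age at least $u_{j_1}$, so that $T'=T$;
2. $|f_j|\le r_j$ in every round;
3. in every round, $T_j(g_j+f_j-f)\ne T_j(g_j)$ for all $f\ne f_j$ with $|f|\le r_j$ and $0\le f\le g_j+f_j$.

On $G$, the unique solution in round $j$ is $f_j$. We bound $\mathbb P(G^c\mid\theta_t)$. Below, $c>0$ and the meaning of "large $j$" depend only on $(\mu,h_0,\bar\xi)$.

Condition 1 fails with probability $u_{j_1}/n\le(\tau+1)/t$.

For condition 2, given $\theta_t$, the count $|f_j|$ is stochastically at most $1+\mathrm{Bin}(u_j-1,\bar m/k)$. Since $a>\bar m/k$, Hoeffding's inequality bounds the failure probability in round $j$ by $e^{-cu_j}$ for large $j$.

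For condition 3, condition on $\mathcal F$. When $S\sim\mu$, the variable $-\ln\mu(S)$ is bounded and has mean $h>h'$. By Hoeffding's inequality, the observed word has $\mu^{\otimes\lambda_j}$-probability at most $e^{-h'\lambda_j}$, except with probability $e^{-cu_j}$ for large $j$. Every other entry of $T_j$ is independent of that word. The number of vectors $f$ with $|f|\le r_j$ is
$$\binom{(d+1)r_j}{r_j}\le(e(d+1))^{r_j}.$$
The remaining failure probability is thus at most $(e(d+1))^{r_j}e^{-h'\lambda_j}$. Since $r_j/u_j\to a$ and $\lambda_j/u_j\to1-1/\rho$, inequality (5) makes this at most $e^{-cu_j}$ for large $j$.

The series $\sum_je^{-cu_j}$ converges. Choosing $j_0$ and then $t_0$ large gives
$$\mathbb P(G^c\mid\theta_t)\le\varepsilon_1.\tag7$$

**Step 3: a short list containing the test point.** Say that a point $x$ of the sample *survives* if $f_j(b_j(x))>0$ in every round $j$ in which it is active. The test point survives, because it is counted in $f_j$ whenever it is active.

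Fix $\gamma>0$, and let $A=\{\theta:\xi(\theta)\ge\gamma\}$ and $\delta=\mathrm{Leb}(A)$. Define a list $L\subseteq[n]$ as follows. If some round lacks a unique solution, let $L=\varnothing$. Otherwise, let $L$ index the points of $\mathcal D$ that have type in $A$ and survive when the solutions are used in place of the $f_j$. Then $L$ is a function of $(\mathcal D,\mathbf S)$, and
$$J\in L\quad\text{on }G\cap\{\theta_t\in A\}.\tag8$$

Condition on the types and offsets of all points. These determine which points are active, and hence whether condition 2 holds. Suppose that it does. Consider a point $x$ with age $v\ge1$ and type in $A$, and let $v'=\min(v,\tau)$.

Suppose $x$ is active in a round with $u_j\le v$. Its bucket is independent of $f_j$, and $f_j$ is positive on at most $r_j$ of the $dr_j$ buckets. So $x$ passes that round with probability at most $1/d$. Different rounds use independent buckets.

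The rounds with $u_j\le v$ are those with $j_0\le j\le\lfloor\log_\rho v'\rfloor$. The point is active in at least
$$m(x)\Big(\frac{\log_\rho v'-j_0}k-1\Big)$$
of them. Since $d^{1/k}=\rho^{\xi_0}$ and $m(x)\xi_0\ge\gamma$, it survives with probability at most
$$C_1(v')^{-\gamma},\qquad C_1=d^{\,m_{\max}(1+j_0/k)}.$$
Each point other than the test point has type in $A$ with probability $\delta$, independently of $\theta_t$. On $G$, condition 2 holds and $L$ consists of true survivors. Summing over ages gives
$$\mathbb E\big[\,|L\setminus\{J\}|\,\mathbf 1_G\mid\theta_t\big]\le C_1\delta\,\Gamma(\gamma).\tag9$$

**Step 4: from the list to $N$.** Let $B,M>0$. Since $L$ is a function of $(\mathcal D,\mathbf S)$, equation (6) gives
$$\mathbb P(J\in L,\ |L|\le B,\ N>M)=\mathbb E\Big[\mathbf 1\{|L|\le B\}\sum_{l\in L}w_l\mathbf 1\{w_l<1/M\}\Big]\le\frac BM .$$
Take $B=1+C_1\Gamma(\gamma)/\varepsilon_1$ and $M=B/\varepsilon_1$. By (7), (8), (9) and Markov's inequality,
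$$\mathbb P(\theta_t\in A,\ N>M)\le3\varepsilon_1=\varepsilon .$$
As $\Gamma(\gamma)\ge1$, we have $M\le C\,\Gamma(\gamma)$ with $C=1/\varepsilon_1+C_1/\varepsilon_1^2$. This proves (b).

In (c) we have $A=[0,q]$, so $\{S_t=1\}=\{\theta_t\in A\}$ almost surely. By (7), (8) and (9),
$$p_*:=\mathbb P(L=\{J\}\mid S_t=1)\ge1-\varepsilon_1-C_1q\,\Gamma(\gamma).$$
Also $p_*\le\mathbb E[\max_lw_l\mid S_t=1]$. Jensen's inequality then yields
$$\mathbb E[1/N\mid S_t=1]=\mathbb E\Big[\sum_lw_l^2\ \Big|\ S_t=1\Big]\ge p_*^2\ge2p_*-1 .$$
Since $2\varepsilon_1\le\varepsilon$ and $2C_1\le C$, this proves (c). ∎

### B.4 Proof of Theorem 4

We have $\Gamma(\gamma)\le\sum_{v\le\tau}v^{-\gamma}+n\tau^{-\gamma}$. Under (4) with $0<\beta\le1$, it follows that for fixed $\gamma$,
$$\Gamma(\gamma)\le n^{1-\beta\gamma+o(1)}\ \text{ if }0<\gamma\le1/\beta,\qquad\Gamma(\gamma)=O(1)\ \text{ if }\gamma>1/\beta.\tag{10}$$

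**Necessity.** Since $N\ge1$, we have $\Lambda_t\le1$. Theorem 2 gives $\mathbb E(-\Lambda_t)_+\to0$ and $\mathbb E(\Lambda_t)_+\le\beta\ln K+o(1)$. Any weak limit is therefore supported on $[0,1]$. Because $(\Lambda_t)_+$ is bounded, the limit has mean at most $\beta\ln K$.

**Sufficiency.** If $\nu$ has mean zero, use constant decisions. Otherwise, let $Q:[0,1]\to[0,1]$ be its quantile function. Choose $\mu$ with entropy $h=\beta^{-1}\int Q$, which lies in $(0,\ln K]$.

Fix $\eta\in(0,1)$. Apply Theorem 3 with
$$q=1,\qquad\xi=(1-\eta)Q/\beta,\qquad h_0=(1-\eta)h,\qquad\bar\xi=1/\beta,\qquad\varepsilon=\eta^2 .$$
Use part (b) and (10) at $\gamma=i\eta/\beta$ for $1\le i\le\lfloor1/\eta\rfloor$. For $i=0$, use $\mathbb P(\Lambda_t<-\eta)\to0$. Outside an event of probability $\eta+o(1)$, we obtain for all these $i$
$$(1-\eta)Q(\theta_t)\ge i\eta\quad\Longrightarrow\quad\Lambda_t\ge(i-1)\eta .$$
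Taking the largest such $i$ gives $\Lambda_t\ge Q(\theta_t)-3\eta$.

Now let $\eta$ tend to zero sufficiently slowly with $t$. The resulting rules satisfy
$$\mathbb E\big(Q(\theta_t)-(\Lambda_t)_+\big)_+\to0 .$$
Their decisions before time $t$ have entropy $h$, so (3) gives
$$\mathbb E(\Lambda_t)_+\le\beta h+o(1)=\mathbb E\,Q(\theta_t)+o(1).$$
Together these imply $\mathbb E|(\Lambda_t)_+-Q(\theta_t)|\to0$. Since $Q(\theta_t)\sim\nu$ and $\mathbb E(-\Lambda_t)_+\to0$, the law of $\Lambda_t$ converges to $\nu$. ∎

### B.5 Proof of Theorem 5

**Part (a).** Since $N\ge1$, we have $(1-\alpha N)_+\le(1-\alpha)\mathbf 1\{N<1/\alpha\}$. For $\alpha n>1$, Markov's inequality and (3) give
$$\mathbb P(N<1/\alpha\mid S_t=1)\le\frac{h\ln t+2\ln K+1}{q\ln(\alpha n)}\longrightarrow\frac{\beta h}q .$$
The claim follows from Proposition 1(a).

**Part (b).** Fix $0<\varepsilon<\delta<\min(q,\beta h)$ and $\gamma\in(1/\beta,h/\delta)$. Apply Theorem 3 with $\xi=\gamma\mathbf 1_{[0,\delta]}$, $h_0=\gamma\delta$ and $\bar\xi=\gamma$. By (10), there is $M$, independent of $t$ and $\alpha$, such that for large $t$,
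$$\mathbb P(\theta_t\le\delta,\ N\le M)\ge\delta-\varepsilon .$$
On this event $S_t=1$ almost surely. Proposition 1(b) gives
$$\liminf_{t\to\infty}\mathcal V_t(\alpha,q)\ge(1-\alpha M)_+\,\frac{\delta-\varepsilon}q .$$
Let $\alpha\downarrow0$, then $\varepsilon\downarrow0$, then $\delta\uparrow\min(q,\beta h)$. Part (a) supplies the matching upper bound.

**Part (c).** Fix $\varepsilon\in(0,1)$, and take $\gamma=\bar\xi=2/\beta$ and $h_0=h/2$. For all $q\le\min(1,h_0/\gamma)$, Theorem 3 applies to $\xi=\gamma\mathbf 1_{[0,q]}$ with the same constant $C$. By (10), $\Gamma(\gamma)$ is at most a constant $\bar\Gamma$.

Since $N\ge1$, we have $(1-\alpha N)_+\ge1/N-\alpha$. Proposition 1(b) and Theorem 3(c) yield
$$\liminf_{t\to\infty}\mathcal V_t(\alpha,q)\ge1-\alpha-\varepsilon-Cq\bar\Gamma .$$
Let $q\downarrow0$ and then $\varepsilon\downarrow0$. Part (a) again supplies the upper bound. ∎

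### B.6 Proof of Proposition 7

Let $\Delta$ count the indices $i\in\mathcal I$ for which swapping $Z_i$ and $Z_t$ preserves the history.

**Many swaps imply a large $N$.** Fix $(\mathcal D,\mathbf S)$ and $l$. Map each ordering in $\Sigma_l$, paired with one of its history-preserving swaps, to the swapped ordering in $\Sigma$. This map is injective, because the position of $l$ in the image identifies the swap. Hence $\mathbb E[\Delta\mid\mathcal D,\mathbf S,J]\le N$. For $c,c'>0$, Markov's inequality gives
$$\mathbb P(N<cn,\ \Delta\ge c'n)\le c/c'.\tag{11}$$

**There are many swaps.** The map $\varphi_i(\mathbf S_{<i},\cdot)$ partitions the covariate space into at most $K$ cells. For $i\le0$, use the trivial partition. Let $A_i$ be the cell of the $i$-th partition that contains $X_t$. By induction over time, swapping $Z_i$ and $Z_t$ preserves the history whenever $X_i\in A_i\cap A_t$.

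Let $P_X$ be the covariate law. For the $n'=n-1$ indices $i<t$, define
$$E_i=\mathbf 1\{X_i\in A_i\},\qquad p_i=P_X(A_i),\qquad p_i'=P_X(A_i\cap A_t).$$
Fix $\eta\in(0,1)$. Since $X_t$ is independent of all the partitions,
$$\mathbb P(p_i<\eta)\le K\eta,\qquad\mathbb P(p_i'<\eta^2)\le K^2\eta^2 .$$
Given $X_t$ and the covariates before time $i$, the variable $E_i$ is Bernoulli$(p_i)$. So $\sum_i(E_i-p_i)$ is a sum of martingale differences with variance at most $n'/4$. The inequalities of Markov and Chebyshev show that, except with probability $2K\eta+4/(\eta^2n')+8K^2\eta$,
$$\sum_ip_i\ge\frac{\eta n'}2,\qquad\sum_iE_i\ge\frac{\eta n'}4,\qquad\#\{i:p_i'<\eta^2\}\le\frac{\eta n'}8 .$$
At least $\eta n'/8$ indices then have both $E_i=1$ and $p_i'\ge\eta^2$.

These indices are determined by $(\mathbf S,X_t)$. Given $(\mathbf S,X_t)$, the earlier covariates are independent, and each has law $P_X$ conditioned on the cell of its own decision. Each of these indices therefore satisfies $X_i\in A_t$ independently, with probability $p_i'/p_i\ge\eta^2$. By Chebyshev's inequality,
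$$\Delta\ge\eta^3n'/16\ge\eta^3n/32,$$
except with further probability at most $32/(\eta^3n')$.

Choose $\eta$ and then $n_0$, depending only on $(\varepsilon,K)$, so that the exceptional probabilities total at most $\varepsilon/2$ for $n\ge n_0$. Set $c'=\eta^3/32$ and $c=\min(\varepsilon c'/2,\,1/n_0)$. For $n\ge n_0$, the claim follows from (11). For $n<n_0$, it holds because $N\ge1>cn$. ∎
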